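# Sharp sample complexity of dissipativity verification for polynomial systems from noisy input-state data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noisy samples are needed, in the worst case, to verify with margin $\eta$ that a discrete-time polynomial system is dissipative over all time horizons. We assume a compact invariant operating set, a Schur stable linearization, a quadratically bounded storage function, and independent uniformly distributed noise. Experiments may be adaptive, with exactly chosen initial states and inputs. Under process noise, $\exp(O(1/\eta))$ samples suffice. Under measurement noise, $\exp(O(1/\sqrt\eta))$ samples suffice. Neither test ever issues a false certificate. Explicit systems with three and four states show that no method can improve the order of either exponent. Moreover, treating measurement noise as a bounded equation error can raise the required number of samples from the second order to the first.

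## I. Introduction

Dissipativity [1] allows a controller to be designed from a few input-output properties of a plant, such as its $\ell_2$-gain. Verifying these properties from measurements is therefore a route to control with guarantees when no accurate model is available. Whether this route is practical depends on how many measurements it takes.

For linear systems, noisy input-state data lead to linear matrix inequalities for dissipativity [2], [3], and sample lower bounds for gain estimation are given in [4]. For Lipschitz operators on a fixed time interval, Sharf [5] expresses the sample complexity of gain estimation through covering numbers of the set of input signals. To reduce this demand for data, Martin and Allgöwer [6] assume polynomial dynamics and verify dissipativity over all time horizons for every system consistent with the samples. The sets of consistent coefficients shrink to the true ones under suitable conditions on the noise [7], finite-sample identification rates are known [8], [9], and the approach has been extended in many directions [10]. To our knowledge, no sharp rate is known for the verified property itself. Identification rates do not settle this question, because a coefficient error acts over arbitrarily long horizons.

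This paper answers the question for systems with a compact invariant operating set, a Schur stable linearization, and a quadratically bounded storage function. The noise is independent and uniform, and initial states and inputs can be chosen exactly. For a margin $\eta$ in the supply rate, we prove the following.

1. **Process noise.** The worst-case number of samples is $\exp(\Theta(1/\eta))$ (Theorems 9 and 17). The lower bound holds in a family with one unknown coefficient, for more than 99% of its values. That coefficient can be identified to accuracy $\eta$ from $O(1/\eta)$ samples.
2. **Measurement noise.** The worst-case number of samples is $\exp(\Theta(1/\sqrt\eta))$ (Corollary 13 and Theorem 18). The upper bound comes from an adaptive design that learns all trajectories of length $T$ from $\exp(O(\sqrt T))$ samples, even if the dynamics are chaotic (Theorem 12).
3. **Equation-error descriptions.** Tests that absorb measurement noise into separate bounds on the equation error, as in [6], [7], need $\exp(\Omega(1/\eta))$ samples on the first family, whatever storage functions they use (Corollary 19).

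The lower bounds apply to every adaptive and randomized method. All results concern the amount of data, and we make no claim about computation time.

Several ideas are borrowed. Averaging finite-horizon value functions is standard in ergodic optimization [11]. Polynomial approximation of iterates near a reference orbit goes back to Yomdin's work on entropy [12], see also [13], [14]. Our experiments are selected by barycentric spanners [15]. The first example adapts the mechanism of riddled basins [16], and both lower bounds use the two-point method [17].

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm and its induced matrix norm. Distances to sets refer to $\|\cdot\|$. The positive constants $c$ and $C$ may change from line to line. They may depend on the model class, the true system, the supply rate, and the noise level. They never depend on the margin, the horizon, the confidence level, or the number of samples.

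### A. Problem setup

Consider the system
$$x_{t+1}=f_a(x_t,u_t),\qquad f_a(x,u)=f_0(x,u)+Z(x,u)a, \tag{1}$$
where $f_0\in\mathbb R[x,u]^n$ and $Z\in\mathbb R[x,u]^{n\times p}$ are known and $a\in\mathbb A\subset\mathbb R^p$ is unknown. We abbreviate $\zeta=(x,u)$. The system operates on $\mathbb P=\mathbb X\times\mathbb U\subset\mathbb R^n\times\mathbb R^m$, and a supply rate $s\in\mathbb R[x,u]$ is given.

**Assumption 1 (Model class).** The sets $\mathbb X$, $\mathbb U$, $\mathbb A$ are compact, $0\in\mathbb P$, and $f_a(\mathbb P)\subseteq\mathbb X$ for all $a\in\mathbb A$. Both $f_0$ and $Z$ vanish at the origin, and $s$ has no constant or linear terms. The parametrization is not redundant, that is,
$$\|a\|_Z=\max_{\zeta\in\mathbb P}\|Z(\zeta)a\|$$
is a norm on $\mathbb R^p$.

The parametrization of [6] corresponds to $f_0=0$ and $Z=I_n\otimes z^T$ with a vector $z$ of monomials, which here are nonconstant.

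**Definition 2 (Dissipativity).** The system $f_a$ is dissipative with respect to $s$ if there are $M>0$ and $\lambda:\mathbb X\to\mathbb R$ with $0\le\lambda(x)\le M|x|^2$ and
$$\lambda(f_a(x,u))-\lambda(x)\le s(x,u)\qquad\forall (x,u)\in\mathbb P. \tag{2}$$

As in [1], the storage function $\lambda$ need not be continuous. The storage functions produced by our tests are continuous, as required in [6].

**Assumption 3 (Ground-truth system).** The data are generated by $a^*\in\mathbb A$. The system $f_{a^*}$ is dissipative with respect to $s$ with constant $M$, and $\partial_xf_{a^*}(0,0)$ is Schur stable.

The task is to verify dissipativity with margin $\eta\in(0,1]$, that is, with respect to
$$s_\eta(\zeta)=s(\zeta)+\eta|\zeta|^2 .$$
For $s=\gamma^2|u|^2-|x|^2$, this certifies the bound $\sqrt{(\gamma^2+\eta)/(1-\eta)}$ on the $\ell_2$-gain from zero initial state, provided $\eta<1$. The margin thus measures the accuracy of the certified gain.

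### B. Experiments and sample complexity

Sample $i$ is
$$\tilde x_i^+=f_{a^*}(x_i,u_i)+d_i ,$$
where the $d_i$ are independent and uniform on $[-\epsilon,\epsilon]^n$ for a known $\epsilon>0$. The input $u_i\in\mathbb U$ is chosen by the experimenter.

**Definition 4 (Noise models).** Under *process noise*, the experimenter chooses every $x_i\in\mathbb X$. This includes trajectories driven by the noise, $x_{i+1}=\tilde x_i^+$, while they stay in $\mathbb X$. Under *measurement noise*, the experimenter either resets the state to a chosen $x_i\in\mathbb X$ or lets the plant continue from the unperturbed state $x_i=f_{a^*}(x_{i-1},u_{i-1})$.

**Definition 5 (Sample complexity).** A verifier takes $D$ samples and then accepts or rejects. Its choices may be random and may depend on earlier samples. It is *valid* if it accepts with probability at most $1/3$ whenever the data come from an $a\in\mathbb A$ for which $f_a$ is not dissipative with respect to $s_\eta$. The least $D$ for which a valid verifier accepts $a^*$ with probability at least $2/3$ is denoted by $D_{\rm PN}(\eta)$ under process noise and by $D_{\rm MN}(\eta)$ under measurement noise.

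This weak requirement makes the lower bounds strong. The verifiers constructed below satisfy more: they do not know $a^*$, and they never accept a system that is not dissipative with respect to $s_\eta$.

**Lemma 6.** Let $\mu\in\mathbb R^n$ be measured $R$ times as $\mu+d_i$, and let $\sigma>0$. With probability at least $1-2n\,e^{-R\sigma/(2\epsilon)}$, every $\mu'$ within distance $\epsilon$ of all measurements satisfies $\|\mu'-\mu\|\le\sigma$.

*Proof.* A component of $\mu'-\mu$ can exceed $\sigma$ only if the same component of every $d_i$ exceeds $\sigma-\epsilon$. This has probability at most $e^{-R\sigma/(2\epsilon)}$. Sum over both signs and all components. ∎

## III. Dissipativity verification under process noise

We first reduce dissipativity over all horizons to prediction over a horizon of order $1/\eta$. This reduction serves both noise models.

For a nonempty compact set $\mathbb G\subseteq\mathbb A$, a $\mathbb G$-trajectory is a sequence $\zeta_t=(x_t,u_t)\in\mathbb P$ with $x_{t+1}=f_{a_t}(\zeta_t)$ and $a_t\in\mathbb G$. For an integer $T\ge1$, our test is
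$$\sum_{t<k}s_{\eta/2}(\zeta_t)\ge-\frac{\eta T}{2}|x_0|^2\quad\text{for all $k\le T$ and all $\mathbb G$-trajectories.} \tag{3}$$

**Lemma 7.** If (3) holds, then all $f_a$ with $a\in\mathbb G$ are dissipative with respect to $s_\eta$, with a common continuous storage function.

*Proof.* For $0\le j\le T$, let $V_j(x)$ be the maximum of $-\sum_{t<k}s_{\eta/2}(\zeta_t)$ over $0\le k\le j$ and all $\mathbb G$-trajectories with $x_0=x$. Since $\mathbb U$ and $\mathbb G$ are compact and $\mathbb X$ is invariant, $V_j$ is continuous. We have $V_0=0$ and $0\le V_j(x)\le\frac{\eta T}2|x|^2$. Prepending one step to a trajectory gives
$$V_j(f_a(x,u))-s_{\eta/2}(x,u)\le V_{j+1}(x)$$
for $a\in\mathbb G$ and $j<T$. Hence $W=\frac1T\sum_{j<T}V_j$ satisfies
$$W(f_a(x,u))-W(x)\le s_{\eta/2}(x,u)+V_T(x)/T\le s_\eta(x,u).\qquad∎$$

Call $\mathbb G$ *$(T,\tau)$-accurate* if every $\mathbb G$-trajectory satisfies $\|x_t-x_t^*\|\le\tau$ for $t\le T$. Here $x^*_t$ is the trajectory of $f_{a^*}$ with the same initial state and inputs.

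**Lemma 8.** Under Assumptions 1 and 3, there is $c_0>0$ such that (3) holds whenever $T\ge2M/\eta$ and $\mathbb G$ is $(T,c_0/T^2)$-accurate.

*Proof.* Let $\tau=c_0/T^2$ with $c_0\le1$. Accuracy at $t=1$ gives $\|a-a^*\|_Z\le\tau$ on $\mathbb G$. By Schur stability, there are a norm $|\cdot|_*$ and constants $\kappa<1$, $\varrho>0$ such that
$$|f_{a^*}(x,u)-f_{a^*}(x',u)|_*\le\kappa|x-x'|_*$$
whenever $|(x,u)|,|(x',u)|\le2\varrho$. Fix a $\mathbb G$-trajectory and $k\le T$, and put
$$e_t=x_t-x_t^*,\quad \zeta_t^*=(x_t^*,u_t),\quad E=\sum_{t<k}|\zeta_t|^2,\quad Q=\sum_{t<k}|s(\zeta_t)-s(\zeta^*_t)| .$$

If $|\zeta_t|>\varrho$ for some $t<k$, then $E>\varrho^2$. Since $s$ is Lipschitz on $\mathbb P$, we get $Q\le CT\tau E$.

Otherwise $|\zeta^*_t|\le2\varrho$ for all $t<k$, provided $c_0$ is small. Since $Z(0)=0$,
$$|e_{t+1}|_*\le\kappa|e_t|_*+C\tau|\zeta_t|,\qquad e_0=0,$$
and hence $\sum_{t<k}|e_t|^2\le C\tau^2E$. As $s$ has no linear terms, $|s(\zeta_t)-s(\zeta_t^*)|\le C(|\zeta_t|+|e_t|)|e_t|$. The Cauchy–Schwarz inequality gives $Q\le C\tau E$.

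For small $c_0$, both cases yield $Q\le ME/T\le\eta E/2$. By (2),
$$\sum_{t<k}s_{\eta/2}(\zeta_t)\ge\sum_{t<k}s(\zeta_t^*)\ge-M|x_0|^2\ge-\frac{\eta T}2|x_0|^2.\qquad∎$$

**Theorem 9.** Let Assumptions 1 and 3 hold, and consider process noise. There are constants $C$ and $T_0$ with the following property. For every $T\ge1$ and $\alpha\in(0,1)$, there is a verifier that uses at most $e^{CT}\ln(2/\alpha)$ samples, never accepts falsely, and accepts with probability at least $1-\alpha$ if $T\ge\max\{T_0,2M/\eta\}$. In particular,
$$D_{\rm PN}(\eta)\le\exp(C/\eta).$$

*Proof.* Let $L\ge2$ be a Lipschitz constant of all maps $f_a(\cdot,u)$ on $\mathbb X$, and set $\sigma=(2L)^{-T}$. Since $\|\cdot\|_Z$ is a norm, there are at most $p$ points of $\mathbb P$ at which the matrices $Z(\zeta)$ have a trivial common kernel. Sample each of them $\lceil(2\epsilon/\sigma)\ln(2np/\alpha)\rceil$ times. As in [6], form the feasible set
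$$\Sigma=\{a\in\mathbb A:\|\tilde x_i^+-f_a(x_i,u_i)\|\le\epsilon\ \ \forall i\}.$$
Accept if (3) holds for $\mathbb G=\Sigma$. The coefficients that generated the data lie in $\Sigma$, so Lemma 7 excludes a false acceptance.

By Lemma 6, with probability at least $1-\alpha$, all $a\in\Sigma$ satisfy $\|a-a^*\|_Z\le C\sigma$. Then every $\Sigma$-trajectory satisfies
$$\|x_{t+1}-x^*_{t+1}\|\le L\|x_t-x_t^*\|+C\sigma .$$
Thus $\Sigma$ is $(T,C2^{-T})$-accurate, and Lemma 8 applies for large $T$. ∎

**Remark 10.** If the maps $f_{a^*}(\cdot,u)$ are uniform contractions on $\mathbb X$ in a common norm, the same proof works with $\sigma=c/T^2$. Then $O(\eta^{-2})$ samples suffice. The exponential cost therefore requires trajectories that separate.

## IV. Dissipativity verification under measurement noise

Under measurement noise, the plant amplifies coefficient errors before they are measured. If the prediction errors were linear in $a$, then $p$ well-chosen experiments would control all of them. They are in fact polynomials in $a$ whose degree can grow exponentially with the horizon. The next lemma shows that, while the errors stay below $\tau$, their effective degree is multiplied only once in about $\ln(1/\tau)$ steps.

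An experiment is a tuple $\omega=(x_0,u_0,\dots,u_{T-1})\in\mathbb X\times\mathbb U^T$. Let $\varphi_t(a,\omega)$ be the resulting state of $f_a$ at time $t$. For a reference $\hat a\in\mathbb A$, set
$$\Delta=a-\hat a,\qquad e_t(a)=\varphi_t(a,\omega)-\varphi_t(\hat a,\omega).$$
Let $\ell\ge2$ bound the degree of $f_a(x,u)$ in $(x,a)$. Expansion along the reference trajectory gives
$$e_{t+1}=A_te_t+Z_t\Delta+\mathcal N_t(e_t,\Delta),\qquad e_0=0, \tag{4}$$
where $\mathcal N_t$ contains only terms of degree $2,\dots,\ell$. By compactness, there is $L\ge2$, depending only on the model class, such that $\|A_t\|\le L$ and
$$\|\mathcal N_t(e,\Delta)-\mathcal N_t(e',\Delta)\|\le L\tau\|e-e'\| \tag{5}$$
whenever $\tau\le1$, $\|e\|,\|e'\|\le2\tau$, and $\|\Delta\|_Z\le\tau$. Put $\Lambda=2L$.

**Lemma 11.** Let $b,k,t$ be positive integers with $t\le T$ and $t<kb$, and let $\tau=\Lambda^{-b}$. For every $\hat a$ and $\omega$, there is $\pi\in\mathbb R[a]^n$ of degree at most $\ell^k$, with coefficients continuous in $\omega$, such that
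$$\|e_t(a)-\pi(a)\|\le\tau\Lambda^{t-kb}$$
for all $a\in\mathbb A$ with $\|a-\hat a\|_Z\le\tau$ and $\|e_j(a)\|\le\tau$ for $j<t$.

*Proof.* For $i\ge0$ and $0\le j\le t$, set $\pi_{i,j}=0$ if $j=0$ or $j\ge ib$. Otherwise set
$$\pi_{i,j}=A_{j-1}\pi_{i,j-1}+Z_{j-1}\Delta+\mathcal N_{j-1}(\pi_{i-1,j-1},\Delta).$$
By induction, $\pi_{i,j}$ has degree at most $\ell^i$ and depends continuously on $\omega$. For $a$ as in the statement, we show by induction on $j<t$ that
$$\|e_j-\pi_{i,j}\|\le\tau\min\{1,\Lambda^{j-ib}\}\qquad\text{for all } i. \tag{6}$$
This is immediate if $j=0$ or $j\ge ib$. Let $0<j<ib$. By (6) at time $j-1$, we have $\|\pi_{i-1,j-1}\|\le2\tau$. Hence (4), (5), and $\tau\Lambda^b=1$ give
$$\|e_j-\pi_{i,j}\|\le L\tau\Lambda^{j-1-ib}+L\tau\cdot\tau\Lambda^{j-1-(i-1)b}=\tau\Lambda^{j-ib},$$
which proves (6). This last estimate uses only bounds at time $j-1$. It therefore also holds for $(i,j)=(k,t)$, and we take $\pi=\pi_{k,t}$. ∎

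We now use the *trajectory-based* feasible set. It consists of all $a\in\mathbb A$ for which every measurement is within distance $\epsilon$ of the state predicted by $f_a$ from the last reset. It always contains $a^*$.

**Theorem 12.** Let Assumption 1 hold, and consider measurement noise. For every $T\ge1$ and $\alpha\in(0,1)$, there is an adaptive design with at most $e^{C\sqrt T}\ln(2/\alpha)$ samples and the following property. For every $a^*\in\mathbb A$, with probability at least $1-\alpha$, all $a$ in the final trajectory-based feasible set satisfy
$$\|\varphi_t(a,\omega)-\varphi_t(a^*,\omega)\|\le4^{-\sqrt T}\qquad\forall\omega\in\mathbb X\times\mathbb U^T,\ t\le T.$$

*Proof.* Fix a positive integer $b_0$ with $\Lambda^{b_0}\ge6(2\ell)^p$, and set
$$k=\lceil\sqrt T\rceil,\quad b=k+b_0,\quad\tau=\Lambda^{-b},\quad N=(2\ell)^{kp},\quad\sigma=\frac{\tau}{6N}.$$
The polynomials of degree at most $\ell^k$ in $a$ form a space of dimension at most $(\ell^k+1)^p\le N$. Moreover, $kb\ge T+kb_0$, so $\tau\Lambda^{t-kb}\le\sigma$ for $t\le T$.

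The design has stages $t=1,\dots,T$. Let $\Sigma_t$ be the feasible set after stage $t$, with $\Sigma_0=\mathbb A$. The goal of stage $t$ is
$$\|\varphi_j(a,\omega)-\varphi_j(a',\omega)\|\le\tau\qquad\forall a,a'\in\Sigma_t,\ \forall\omega,\ j\le t. \tag{7}$$

*Approximation.* Choose $\hat a\in\Sigma_{t-1}$. For $t=1$, let $\pi_\omega=e_1$, which is affine in $a$. For $t\ge2$, let $\pi_\omega$ be the polynomial map of Lemma 11. If (7) holds for stage $t-1$, then all $a\in\Sigma_{t-1}$ satisfy the hypotheses of that lemma, because the case $j=1$ gives $\|a-\hat a\|_Z\le\tau$. In both cases,
$$\|\varphi_t(a,\omega)-\varphi_t(\hat a,\omega)-\pi_\omega(a)\|\le\sigma\qquad\forall a\in\Sigma_{t-1},\ \forall\omega. \tag{8}$$

*Selection.* The components of all $\pi_\omega$ form a compact set of polynomials whose span has dimension at most $N$. Choose from this set a basis of the span with maximal absolute determinant. By Cramer's rule, every component of every $\pi_\omega$ is a linear combination of the basis elements with coefficients in $[-1,1]$. Each basis element belongs to an experiment. Run each of these experiments up to time $t$, and repeat it
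$$R=\lceil(2\epsilon/\sigma)\ln(2nNT/\alpha)\rceil$$
times.

*Estimate.* By Lemma 6, with conditional probability at least $1-\alpha/T$, any $a,a'\in\Sigma_t$ predict final states within $2\sigma$ of each other in all selected experiments. By (8), each basis element then differs by at most $4\sigma$ between $a$ and $a'$. Applying (8) again, we obtain for every $\omega$
$$\|\varphi_t(a,\omega)-\varphi_t(a',\omega)\|\le4N\sigma+2\sigma\le\tau .$$
Since $\Sigma_t\subseteq\Sigma_{t-1}$, this proves (7).

All stages succeed with probability at least $1-\alpha$. We have $a^*\in\Sigma_T$ and $\tau\le4^{-\sqrt T}$. The number of samples is at most $T^2NR$, and both $\ln N$ and $\ln(1/\sigma)$ are $O(\sqrt T)$. ∎

**Corollary 13.** Under Assumptions 1 and 3 and measurement noise, the conclusion of Theorem 9 holds with $e^{C\sqrt T}\ln(2/\alpha)$ samples. In particular,
$$D_{\rm MN}(\eta)\le\exp(C/\sqrt\eta).$$

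*Proof.* Use the design of Theorem 12, and accept if (3) holds with $\mathbb G=\{a\}$ for every $a\in\Sigma_T$. Lemma 7 excludes a false acceptance. Since $4^{-\sqrt T}\le c_0/T^2$ for large $T$, Lemma 8 gives acceptance with probability at least $1-\alpha$. ∎

The resulting storage function depends on $a$, an option proposed in [6] to reduce conservatism.

## V. Examples with matching lower bounds

Both lower bounds rest on a non-dissipative system that is hard to distinguish from the true one.

**Lemma 14.** Let $a'\in\mathbb A$ be such that $f_{a'}$ is not dissipative with respect to $s_\eta$, and let $\mathbb U'\subseteq\mathbb U$ be measurable. Suppose that the unperturbed successor states of $f_{a^*}$ and $f_{a'}$ differ by at most $\delta$ whenever the same experimental choices are made and all inputs lie in $\mathbb U'$. If a valid verifier accepts $a^*$ with probability at least $2/3$, then
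$$\frac13\le\Pr{}_{a^*}(u_i\notin\mathbb U'\text{ for some }i)+\frac{n\delta D}{2\epsilon}.$$

*Proof.* Uniform distributions on two cubes of side $2\epsilon$ whose centers are within distance $\delta$ have total variation distance at most $n\delta/(2\epsilon)$. Run the verifier on both systems with the same internal randomness, and couple successive samples optimally. While the records agree and the inputs lie in $\mathbb U'$, the next samples differ with probability at most $n\delta/(2\epsilon)$. The right-hand side therefore bounds the probability that the two decisions differ. This probability is at least $1/3$. ∎

### A. A stable system that simulates a given one

Let $\mathbb B=[-1,1]^{n-1}$. Let $F:\mathbb B\times[-1,1]\to\mathbb B$ and $G_a:[-1,1]\to\mathbb B$ be polynomial maps, where $G_a$ is affine in $a$ and $F$ is $4$-Lipschitz in its first argument with respect to $\|\cdot\|$. They define the *auxiliary system*
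$$\xi(1)=G_a(u_2(0)),\qquad\xi(t+1)=F(\xi(t),u_2(t)). \tag{9}$$
In this section, subscripts of $\xi$ and $u$ denote components, and a superscript $+$ denotes the next time step.

We embed (9) into a system with state $x=(\xi,\chi)\in\mathbb X=[-1,1]^n$ and input $u\in\mathbb U=[-1,1]^2$. With $q=4u_1^3-3u_1\in[-1,1]$, $v=q^2$, and $w=\chi^2$, let
$$\xi^+=v\big(wF(\xi,u_2)+(1-w)G_a(u_2)\big),\qquad\chi^+=q(2w-1)^2. \tag{10}$$
For a threshold $h\in[-1,1]$, define the output $y$ and the supply rate by
$$r=(1-v)\big(\xi_1-h-4(1-w)\big),\qquad y=\big(u_1(1+r/3),\,u_2\big),\qquad s=|u|^2-|y|^2. \tag{11}$$

The cube $\mathbb X$ is invariant, and zero input drives every state to the origin in one step. Hence the linearization is Schur stable, and Assumption 1 holds if $\mathbb A$ is compact and $a\mapsto G_a$ is injective.

Starting from the origin, the input $u_1=1/2$ runs the auxiliary system. The input $u_1=\sqrt3/2$ reads out $\xi_1$ and resets the state. For all other inputs, $1-w$ bounds the deviation from (9), as the next lemma shows. Note that $w^+=v\psi(w)$, where
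$$\psi(w)=(2w-1)^4,\qquad1-\psi(w)=4w(1-w)\big(1+(2w-1)^2\big). \tag{12}$$

**Lemma 15.** Let $\mathbb V\subseteq[-1,1]$ be nonempty. Suppose that $\mathbb O\subseteq\mathbb B$ contains $G_a(u_2)$ and $F(\mathbb O,u_2)$ for all $u_2\in\mathbb V$. Then
$$\mathbb S=\{x\in\mathbb X:\operatorname{dist}(\xi,\mathbb O)\le4(1-w)\}$$
is invariant under (10) for all inputs with $u_2\in\mathbb V$.

*Proof.* Let $x\in\mathbb S$ and $\Phi=wF(\xi,u_2)+(1-w)G_a(u_2)$. Comparing $\Phi$ with $G_a(u_2)$ and with $F(\xi,u_2)$ gives
$$\operatorname{dist}(\Phi,\mathbb O)\le\min\{2w,\ 2(1-w)+16(1-w)\}\le4(1-\psi(w)).$$
The last step follows from (12), using the first term for $w\le7/8$ and the second for $w\ge7/8$. Therefore
$$\operatorname{dist}(v\Phi,\mathbb O)\le(1-v)+4v(1-\psi(w))\le4(1-w^+).\qquad∎$$

**Lemma 16.** The system (10), (11) has the following properties.

(a) If all trajectories of (9) satisfy $\xi_1(t)\le h$, then $f_a$ is dissipative with respect to $s$ with $M=4$, and its $\ell_2$-gain from $u$ to $y$ equals $1$.

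(b) Let $n\le4$. If a trajectory of (9) satisfies $\xi_1(H)\ge h+1/16$ and $\eta(H+1)\le1/200$, then $f_a$ is not dissipative with respect to $s_\eta$, and its $\ell_2$-gain exceeds $1+\eta$.

(c) Let $F$ be $2$-Lipschitz in $\xi$, and let $0<\delta\le1$. Suppose that the trajectories of (9) for $a$ and $a'$ stay within distance $\delta$ for every common input sequence in $\mathbb V$. Then the trajectories of $f_a$ and $f_{a'}$ stay within distance $3000\sqrt\delta$ for every common initial state and all common inputs with $u_2\in\mathbb V$.

*Proof.* (a) We have $-6\le r\le2(1-v)$ and $s=u_1^2\big(1-(1+r/3)^2\big)$. Thus $s\ge0$ if $r\le0$, and $s\ge-r$ otherwise. In all cases, $s\ge-2(1-v)$.

Apply Lemma 15 with $\mathbb V=[-1,1]$ and the reachable set $\mathbb O$ of (9). Define $\lambda=0$ on $\mathbb S$ and $\lambda=4w$ elsewhere, so that $0\le\lambda\le4|x|^2$. On $\mathbb S$, we have $r\le0$, and (2) follows from invariance. Outside $\mathbb S$, we have $w>1/2$, because $\mathbb B$ has diameter $2$. Then $\psi(w)\le w$, and
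$$\lambda(x^+)-\lambda(x)\le4vw-4w\le-2(1-v)\le s .$$
Hence the gain is at most $1$. The input $u_1=1/2$ gives $y=u$, so it equals $1$.

(b) Start at the origin, and apply $u_1=1/2$ together with the given inputs $u_2$ for $t<H$. Then $v=1$ and $s=0$ for $t<H$, and $w=1$ for $1\le t\le H$. Hence $\xi$ follows (9). At time $H$, apply $u=(\sqrt3/2,0)$. Then $q=0$, the state returns to the origin, and $s\le-r/2\le-1/32$. Since $|\zeta|^2\le6$, this closed trajectory satisfies
$$\sum_{t\le H}s_\eta\le-\tfrac1{32}+\tfrac6{200}<0 .$$
This excludes every storage function. Since $\sum_{t\le H}|u|^2\le2(H+1)\le1/(100\eta)$, the squared gain is at least $1+100\eta/32>(1+\eta)^2$.

(c) Both trajectories have the same $\chi$. The pair $(\xi,\xi')$ obeys a system of the form (10) on $\mathbb B^2$. Let $\mathbb O$ consist of the diagonal of $\mathbb B^2$ and all pairs reached simultaneously by the two auxiliary systems with inputs in $\mathbb V$. The initial pair lies on the diagonal. By Lemma 15, the difference $e=\|\xi-\xi'\|$ always satisfies
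$$e\le\delta+8(1-w). \tag{13}$$
We show by induction that
$$e\le2000\sqrt{\delta(\delta+1-w)}, \tag{14}$$
which implies the claim. Initially $e=0$. From (10), $e^+\le2vwe+\delta$. Since $64w^2-89w+32>0$, (12) gives $4w^2(1-w)\le\frac{16}{25}(1-\psi(w))$, and therefore
$$2vw\sqrt{1-w}\le\tfrac45\sqrt{1-w^+}.$$
Together with (14), this yields
$$e^+\le4001\,\delta+1600\sqrt{\delta(1-w^+)} .$$
If $1-w^+\ge225\delta$, the right-hand side is at most $2000\sqrt{\delta(1-w^+)}$. Otherwise, (13) gives $e^+\le1801\,\delta$. In both cases, (14) holds at the next step. ∎

### B. Example 1

Let $n=3$, $\mathbb A=[-1,1]$, $h=1/2$, $\beta=10^{-4}$, and
$$F(\xi)=\Big(\tfrac1{10}(3+2\xi_2)\,\xi_1(3-\xi_1^2),\ \ 2\xi_2^2-1\Big),\qquad G_a=(\beta,a). \tag{15}$$
The map $F$ sends $\mathbb B$ into itself and is $4$-Lipschitz. The chaotic component $\xi_2$ damps $\xi_1$ on average, but amplifies it at the fixed point $\xi_2=1$.

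**Theorem 17.** For the class given by (10), (11), and (15), there is a set $\mathbb K\subset[-1,1]$ of Lebesgue measure at least $1.99$ such that every $a^*\in\mathbb K$ satisfies Assumption 3 with $M=4$ and
$$D_{\rm PN}(\eta)\ge\exp(c/\eta)$$
for all sufficiently small $\eta$.

*Proof.* Let $\mathbb K$ be the set of $a$ for which (9) satisfies $\xi_1(t)\le1/2$ for all $t$. By Lemma 16(a), Assumption 3 holds on $\mathbb K$.

*Measure of $\mathbb K$.* For $a=\cos\theta$, we have $\xi_2(t)=\cos(2^{t-1}\theta)$ and
$$0<\xi_1(k+1)\le\beta\prod_{j=0}^{k-1}\Big(\tfrac9{10}+\tfrac35\cos(2^j\theta)\Big).$$
The mean of the product over $\theta\in[0,\pi]$ is $(9/10)^k$, because a nonempty signed sum of distinct powers of two is never zero. By Markov's inequality, the set of $\theta$ for which $\xi_1$ ever exceeds $1/2$ has measure at most
$$2\pi\beta\sum_{k\ge1}(9/10)^k=18\pi\beta<0.01 .$$
The cosine is $1$-Lipschitz, so $\mathbb K$ has measure at least $1.99$.

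*Nearby non-dissipative systems.* Let $a^*=\cos\theta\in\mathbb K$ and $k\ge1$. Choose $\theta'\in2^{1-k}\pi\mathbb Z$ with $|\theta'-\theta|\le\pi2^{-k}$, and set $a'=\cos\theta'$. For $a'$, we have $\xi_2(t)=1$ for all $t>k$, and $\xi_1(k+1)\ge\beta5^{-k}$. From then on, $\xi_1$ grows by a factor of at least $6/5$ per step until it exceeds $3/4$. This happens at a time $H\le10k+60$.

Take $k=\lfloor1/(2000\eta)\rfloor-7$. By Lemma 16(b), $f_{a'}$ is not dissipative with respect to $s_\eta$. Moreover,
$$\|a'-a^*\|_Z\le|a'-a^*|\le\pi2^{-k}. \tag{16}$$
Lemma 14 with $\mathbb U'=\mathbb U$ gives $D\ge2^{k+1}\epsilon/(9\pi)$. ∎

### C. Example 2

Under measurement noise, a chaotic component as in (15) reveals its coefficient. The second example keeps the coefficient error small in every state unless the input hits a narrow, unknown interval.

Let $n=4$, $\mathbb A=[-1/3,1/3]^3$, and $h=-15/16$. We use coordinates $(g,\bar g,\rho)\in[0,1]^3$ and $\nu\in[0,1]$, defined by
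$$\xi=(2g-1,\,2\bar g-1,\,2\rho-1),\qquad u_2=2\nu-1 .$$
In these coordinates, let $F=(1-\nu)F_{\rm amp}+\nu F_{\rm sq}$ with
$$\begin{aligned}F_{\rm amp}&=\big(g+(1-\rho)g(1-g),\ \ \bar g+(1-\rho)\bar g(1-\bar g),\ \ \rho(2-\rho)\big),\\F_{\rm sq}&=\big(g^2/2,\ \ \bar g^2/2,\ \ \bar g\rho\big),\\G_a&=\big((1+P_a(\nu))/32,\ \ 1/32,\ \ 1\big),\qquad P_a(\nu)=a_1+a_2\nu+a_3\nu^2 .\end{aligned} \tag{17}$$
Both $F_{\rm amp}$ and $F_{\rm sq}$ map $[0,1]^3$ into itself, and their Jacobians have absolute row sums at most $2$. Hence $F$ is $2$-Lipschitz in $\xi$. The thresholds in Lemma 16(a) and (b) become $g\le1/32$ and $g\ge1/16$.

**Theorem 18.** For the class given by (10), (11), and (17), the coefficients $a^*=0$ satisfy Assumption 3 with $M=4$, and
$$D_{\rm MN}(\eta)\ge\exp(c/\sqrt\eta)$$
for all sufficiently small $\eta$.

*Proof.* *Two invariant sets.* For every $\kappa\ge0$, each of the conditions
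$$\bar g\le\rho/32,\qquad\qquad0\le\bar g-g\le\kappa\rho \tag{18}$$
is preserved by $F$. Indeed, $F_{\rm amp}$ multiplies $\rho$ by $2-\rho$, and it multiplies $\bar g$ and $\bar g-g$ by factors in $[0,2-\rho]$. Likewise, $F_{\rm sq}$ multiplies $\rho$ by $\bar g$ and $\bar g$ by $\bar g/2$, and it multiplies $\bar g-g$ by $(\bar g+g)/2$, which is at most $\bar g$ if $g\le\bar g$. The conditions are linear, so convex combinations preserve them too.

For $a^*=0$, we always have $g=\bar g\le1/32$. Lemma 16(a) gives Assumption 3.

*Alternatives.* Let $k\ge2$, $J=2^k$, and $\delta=J^{-2}$. For $j=1,\dots,J-1$, define $a^j\in\mathbb A$ by
$$P_{a^j}(\nu)=\delta\Big(\frac1{4J^2}-\Big(\nu-\frac jJ\Big)^2\Big).$$
The intervals $I_j=\{\nu:|\nu-j/J|<1/(2J)\}$ are disjoint, and $-\delta\le P_{a^j}\le0$ on $[0,1]\setminus I_j$.

In (9), the components $\bar g$ and $\rho$ do not depend on $a$. By (18) with $\kappa=\delta/32$, the auxiliary trajectories for $a^j$ and $a^*$ stay within distance $\delta$ as long as $\nu$ avoids $I_j$. By Lemma 16(c), the trajectories of (10) then stay within distance $3000/J$, from every common initial state.

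*Each alternative reaches $g\ge1/16$ within $O(k^2)$ steps.* Choose $\nu(0)=j/J$. Afterwards, apply $F_{\rm sq}$ if $\rho>1/2$ and $F_{\rm amp}$ otherwise. A *round* consists of one step of $F_{\rm sq}$ and the subsequent steps of $F_{\rm amp}$. Put
$$Y=g/\bar g-1,\qquad\vartheta=\bar g/\rho,$$
and let $Y_i,\vartheta_i$ be their values at the start of round $i$. Then $Y_0=2^{-4k-2}$ and $\vartheta_0=1/32$. The following estimates hold while $g<1/16$.

A step of $F_{\rm sq}$ gives
$$Y^+=Y(2+Y),\qquad\vartheta^+=\vartheta/2,\qquad\rho^+=\vartheta\rho^2\ge\vartheta/4 .$$
A step of $F_{\rm amp}$ gives $\rho^+\ge\frac32\rho$, $g^+\ge\frac43g$, and
$$Y^+=Y\Big(1-\frac{(1-\rho)g}{1+(1-\rho)(1-\bar g)}\Big),\qquad\vartheta^+=\vartheta\Big(1-\frac{(1-\rho)\bar g}{2-\rho}\Big).$$
In particular, $Y$ stays positive, so $\bar g\le g$ and both factors in parentheses are at least $1-g$. The values of $g$ grow geometrically over the amplification steps of a round, so their sum is at most $1/4$. The product of the factors $1-g$ is thus at least $3/4$, and
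$$Y_{i+1}\ge\tfrac34Y_i(2+Y_i),\qquad\vartheta_{i+1}\ge\tfrac38\vartheta_i .$$

It follows that $\vartheta_i\ge3^{-i}/32$, so round $i$ takes $O(i+1)$ steps. Since $Y_{i+1}\ge\frac32Y_i$, we have $Y_i\ge6$ after $O(k)$ rounds. At that point $Y_i\vartheta_i\ge e^{-Ck}$, and this product at least doubles in every further round. At the start of a round, $g\ge Y_i\vartheta_i/2$. Hence $g$ reaches $1/16$ within $O(k)$ rounds, that is, at a time $H\le Ck^2$.

*Conclusion.* Take $k=\lfloor c/\sqrt\eta\rfloor$ with $c$ so small that $\eta(H+1)\le1/200$. By Lemma 16(b), no $f_{a^j}$ is dissipative with respect to $s_\eta$. Each input lies in at most one $I_j$. For a verifier with $D$ samples, there is therefore a $j$ such that $I_j$ is hit with probability at most $D/(J-1)$ under $a^*$. Lemma 14 gives
$$\frac13\le\frac D{J-1}+\frac{6000\,D}{\epsilon J},$$
so $D\ge c\,2^k$. ∎

## VI. Comparison of the two noise models

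The upper and lower bounds match in the order of the exponent. For the two examples, they also determine how accurately the $\ell_2$-gain can be certified.

In (10), we have $|x^+|^2\le nq^2\le36|u|^2$. Dissipativity with respect to $s_\eta$ therefore bounds the gain by $\sqrt{1+37\eta}$. Conversely, the alternatives in both examples have gain above $1+\eta$ by Lemma 16(b), so the lower bounds apply equally to certifying a gain of at most $1+\eta$.

| Noise model | Worst-case samples for margin $\eta$ | Excess of the best certified gain after $D$ samples |
|---|---|---|
| Process noise | $\exp(\Theta(1/\eta))$ | $\Theta(1/\ln D)$ in Example 1 |
| Measurement noise | $\exp(\Theta(1/\sqrt\eta))$ | $\Theta(1/\ln^2D)$ in Example 2 |

A verifier that is valid for a larger model class is also valid for a smaller one. The lower bounds thus persist when all monomial coefficients are unknown.

In [6], [7], measurement noise is handled through the equation error $\tilde x_i^+-f_a(\tilde x_i,u_i)$. In our setting, $\tilde x_i$ is the reset value or the previous measurement. Let $\mathcal D_i$ be measurable sets, each fixed before $\tilde x_i^+$ is measured, that contain the true equation error almost surely. The corresponding feasible set is
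$$\Sigma_{\rm SB}=\{a\in\mathbb A:\tilde x_i^+-f_a(\tilde x_i,u_i)\in\mathcal D_i\ \ \forall i\}.$$

**Corollary 19.** Consider Example 1 with $a^*\in\mathbb K$, measurement noise, and any adaptive experiment. Suppose that a test accepts only if all systems in $\Sigma_{\rm SB}$ are dissipative with respect to $s_\eta$. For small $\eta$, it needs at least $\exp(c/\eta)$ samples to accept with probability $2/3$, whereas $D_{\rm MN}(\eta)\le\exp(C/\sqrt\eta)$.

*Proof.* Given the past, the true equation error is uniform on a cube of side $2\epsilon$, and $\mathcal D_i$ contains this cube up to a null set. Take $a'$ from (16). Since $\tilde x_i$ is within distance $\epsilon$ of $\mathbb X$, the equation error of $a'$ is the true one shifted by at most $C|a'-a^*|$, and this shift is determined by the past. Hence
$$\Pr(a'\notin\Sigma_{\rm SB})\le CD|a'-a^*|\le CDe^{-c/\eta}.$$
The test can accept only if $a'\notin\Sigma_{\rm SB}$. The upper bound is Corollary 13. ∎

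The loss is caused by the description of the noise. Higher-degree multipliers and parameter-dependent storage functions cannot remove it.

The advantage of Theorem 12 does not rely on faster identification either. In Example 2, Lemma 16(c) applies to $a'=(-\delta,0,0)$, $0<\delta\le1/3$, without any restriction on the inputs. By the coupling in Lemma 14, distinguishing $a'$ from $a^*$ takes at least $c/\sqrt\delta$ samples. The design of Theorem 12 therefore leaves a coefficient uncertainty of at least $e^{-C\sqrt T}$ in this example, far above the accuracy $(2L)^{-T}$ used in Theorem 9. It resolves the coefficients only as far as the trajectories require.

**Remark 20.** The storage function in Assumption 3 cannot be replaced by a gain bound from zero initial state. Drop the factor $1-v$ from $r$ in Example 1. For $a^*\in\mathbb K$, trajectories from the origin stay in $\mathbb S$, so the gain is still at most $1$. For the arbitrarily close coefficients $a'$ in (16), the input $u=(1/2,0)$ gives $\xi_1(t)\to1$, so their gain is at least $7/6$. By the argument of Lemma 14, no finite number of samples under process noise certifies a gain below $7/6$.

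## VII. Conclusions

Under Assumptions 1 and 3, with uniform noise and exactly chosen initial states and inputs, verifying dissipativity with margin $\eta$ takes $\exp(\Theta(1/\eta))$ samples in the worst case under process noise and $\exp(\Theta(1/\sqrt\eta))$ samples under measurement noise. Polynomial structure thus makes identification cheap, but it does not by itself make verification cheap. Attaining the better rate in general requires comparing whole trajectories instead of single transitions.

Our lower bounds use structured families. It remains open whether comparably hard systems occupy a set of positive measure among all polynomial systems of a given degree. The constants in the exponents, the effect of inexact resets and inputs, and an efficient implementation of the design in Theorem 12 are also open.
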